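\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathbf{M}}

\title{\LARGE \bf Observability Analysis of Visual-Inertial-Wheel Odometry for 4WIS4WID Mobile Robots from a Single Rolling Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the observability results of \'Caran et al.\ for visual-inertial-wheel odometry (VIWO) on four-wheel independently steered and driven (4WIS4WID) robots. The setting is theirs: noise-free and slip-free data, a full-rank unweighted least-squares twist, and linearization at the true state. We merge the radius and steering offset of each wheel into one complex gain, so that rolling is a single equation. Every unobservable direction in their analysis then comes from an exact substitution, and no Jacobian or transition matrix has to be computed. This covers the offsets of the drive-only model, the four inertial directions, the three frame directions (for planar motion), and all their degenerate motions (for constant steering, with non-collinear wheels). The same equation shows that their list is incomplete. The least-squares odometry is sensitive to at most seven combinations of the sixteen wheel intrinsics under any motion. Hence the thirteen intrinsics left after fixing the frame are not jointly observable.
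\end{abstract}

\section{INTRODUCTION}

A 4WIS4WID robot steers and drives each of its wheels separately, so its instantaneous center of rotation (ICR) can be any point of the plane~\cite{LeeLi}. Its odometry depends on sixteen intrinsics, namely a radius, a steering offset and two position coordinates per wheel. Online calibration can succeed only for those combinations of them that the sensors determine.

This question is well studied for simpler platforms. Antonelli and Chiaverini~\cite{Antonelli} calibrate a differential drive through a linear map from unknowns to measurements, and Censi et al.~\cite{Censi} calibrate it together with a sensor pose. Mishra~\cite{Mishra} studies the steering bias and extrinsics of a bicycle model. For visual-inertial navigation, Hesch et al.~\cite{Hesch} identify global position and yaw as the unobservable directions. Lee et al.~\cite{Lee} add preintegrated wheel odometry and list the motions that are degenerate for its calibration.

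\'Caran et al.~\cite{Caran} carry the analysis of~\cite{Lee} over to 4WIS4WID robots, which had earlier been calibrated offline~\cite{CaranOffline}. Their main result is the description of unobservable directions in their Lemmas~1--5 and Table~I, collected below as Theorem~\ref{thm:main}. They differentiate the pseudo-inverse of an $8\times3$ kinematic matrix, derive a Jacobian for each type of parameter, and specialize these to the true state. The state transition matrix and the inertial null basis are taken from~\cite{Lee}. We know of no other proof.

We exhibit instead families of states that explain the same data. This method is due to others: see Martinelli~\cite{Martinelli}, Brossard et al.~\cite{Brossard}, and Shen and Leok~\cite{Shen}. Complex numbers are also a classical tool of planar kinematics. Our argument for the inertial directions is the standard one~\cite[Example~2]{Brossard}, and the change of odometry frame is that of~\cite{Caran} in shorter notation. The contributions are the following:
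\begin{itemize}
\item We prove Theorem~\ref{thm:main} from one rolling equation, under the assumptions of Section~\ref{sec:model}. Exact substitutions replace the Jacobian calculus of~\cite{Caran}, and no observability result is imported.
\item We show that the seven motion independent directions of~\cite{Caran} are not the only ones. This is not proved in~\cite{Caran}, but its discussion and Table~I suggest that they are. There are at least nine more (Theorem~\ref{thm:rank}).
\item We give an excitation condition under which measuring the least-squares residual makes all sixteen intrinsics observable, provided the other states are known.
\end{itemize}

\section{4WIS4WID VISUAL-INERTIAL-WHEEL ODOMETRY}
\label{sec:model}

We use the model of~\cite{Caran}. As there, observability is evaluated at the true state, for a finite record without noise, slip or discretization error.

\subsection{Kinematic Model}

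Identify the plane of the odometry frame $\{O\}$ with $\CC$. The body twist is $\bm\xi=(\nu,\omega)$, where $\nu=v_x+iv_y$. Wheel $j\in\{1,\dots,4\}$ has position $p_j=x_{w_j}+iy_{w_j}$, radius $r_j>0$ and steering offset $\delta_{o_j}$. Its encoders report the drive rate $\omega_{d_j}$ and the angle $\delta_{m_j}=\delta_j+\delta_{o_j}$, where $\delta_j$ is its heading. Define the \emph{reading} and the \emph{gain} of the wheel by
\begin{equation}
s_j=\omega_{d_j}e^{i\delta_{m_j}},\qquad \kappa_j=r_je^{-i\delta_{o_j}}.
\end{equation}
The contact point has velocity $\nu+i\omega p_j$. Rolling without slip means that this equals $r_j\omega_{d_j}e^{i\delta_j}$, that is,
\begin{equation}
\boxed{\;\kappa_js_j=\nu+i\omega p_j\;}
\label{eq:roll}
\end{equation}
The sixteen real intrinsics have become the eight complex numbers $\kappa_j,p_j$.

For trial intrinsics and a trial twist, put
\[
\varepsilon_j=\kappa_js_j-\nu-i\omega p_j .
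\]
The real and imaginary parts of $e^{-i\delta_j}\varepsilon_j$ are the longitudinal and lateral residuals of~\cite{Caran}. Their two odometry models recover a twist $\hat{\bm\xi}$ by minimizing
\begin{align}
&\textstyle\sum_j|\varepsilon_j|^2 &&\text{(full model)},\label{eq:full}\\
&\textstyle\sum_j\big(\re(e^{-i\delta_j}\varepsilon_j)\big)^2 &&\text{(drive-only model)}.\label{eq:drive}
\end{align}
We keep their full-rank assumption, which says that the minimizer is unique. It then stays unique, and varies smoothly, for nearby intrinsics. For \eqref{eq:full} the assumption means that the $p_j$ do not all coincide, and the minimizer is characterized by the normal equations
\begin{equation}
\textstyle\sum_j\varepsilon_j=0,\qquad \im\sum_j\bar p_j\varepsilon_j=0 .
\label{eq:normal}
\end{equation}
The full model is meant unless we say otherwise.

\subsection{Odometry Measurement}

The twist $\hat{\bm\xi}$ is held constant between encoder samples and integrated exactly over a camera interval $[t_k,t_{k+1}]$. This gives a relative pose $g_k\in SE(2)\subset SE(3)$.

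Let $T(t)\in SE(3)$ be the IMU pose, obtained by propagating the initial inertial state with the IMU readings. Let $X\in SE(3)$ be the pose of $\{O\}$ in the IMU frame, and let $\tau$ be the time offset. The predicted relative pose is
\begin{equation}
h_k=X^{-1}\,T(t_k+\tau)^{-1}\,T(t_{k+1}+\tau)\,X .
\label{eq:h}
\end{equation}
The wheel residual compares the yaw and planar position of $g_k$ and $h_k$, and vanishes at the true state. The visual residuals depend only on the feature coordinates $T(t_k)^{-1}\,{}^G\mathbf p_f$.

We call the motion \emph{planar} if every true $h_k$ lies in $SE(2)$, so that $h_k=g_k$. This is needed only for the change of odometry frame, which~\cite{Caran} likewise applies to a planar twist.

\section{OBSERVABILITY ANALYSIS}
\label{sec:obs}

The state consists of the inertial state, a cloned pose, a feature, and the calibration parameters $X$, $\tau$, $\kappa_j$, $p_j$. The initial clone equals the initial IMU pose. The observability matrix $\M$ stacks the products $\mathbf H_k\bm\Phi_{(t_k,t_0)}$ of measurement and transition Jacobians. By the chain rule it is, up to sign, the derivative of all residuals with respect to the initial state. A direction is \emph{unobservable} if it lies in $\ker\M$, and a parameter is unobservable if its column is zero.

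\begin{theorem}[\'Caran et al.~\cite{Caran}]
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}:
\begin{enumerate}
\item[(a)] In the drive-only model, all four steering offsets are unobservable under every motion. In the full model, $\partial\hat{\bm\xi}/\partial\delta_{o_j}\neq0$ whenever wheel $j$ rolls.
\item[(b)] Global position and rotation about gravity give four unobservable directions under every motion.
\item[(c)] The placement of $\{O\}$ in its plane gives three further independent unobservable directions under every planar motion.
\item[(d)] Each motion in Table~\ref{tab:deg} has the unobservable directions listed there.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{Degenerate motions of Theorem~\ref{thm:main}(d).}
\label{tab:deg}
\begin{tabular}{ll}
\toprule
\textbf{Motion} & \textbf{Unobservable}\\
\midrule
$\omega\equiv0$ & all $x_{w_j}$, $y_{w_j}$\\
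Wheel $j$ never rolls & $r_j$, $\delta_{o_j}$\\
Constant steering, $\omega\not\equiv0$, & two directions within the\\
\quad wheels not collinear & \quad intrinsics of each wheel\\
\midrule
Pure translation & translation part of $X$\\
Rotation about one axis & its component along the axis\\
Constant body velocities & $\tau$\\
No motion & all calibration parameters\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exact Substitutions}

The first half of the next statement is the usual link between symmetry and unobservability, cf.~\cite[Prop.~1]{Brossard}. The second half is the reason that no pseudo-inverse has to be differentiated.

\begin{proposition}
\label{prop:sub}
If all residuals are constant along a smooth curve through the true state, then its tangent there is unobservable. This applies whenever only the intrinsics vary and the equations of the odometry model remain satisfied by the recorded readings and the true twist.
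\end{proposition}

\begin{proof}
The first claim is the chain rule. In the second case the true twist has cost zero, so it is the unique minimizer. Hence $g_k$ is unchanged, and nothing else depends on the intrinsics.
\end{proof}

\subsection{Role of the Lateral Constraints}

\begin{proof}[Proof of (a)]
Substitute
\begin{equation}
\delta_{o_j}\mapsto\delta_{o_j}+\alpha,\qquad r_j\mapsto r_j\cos\alpha .
\end{equation}
The assumed heading turns by $-\alpha$. The component of the true contact velocity along this heading is $r_j\omega_{d_j}\cos\alpha$, which is exactly the rolling speed for the new radius. So the drive-only equations still hold. Since $\cos'(0)=0$, the tangent at $\alpha=0$ changes $\delta_{o_j}$ alone, and Proposition~\ref{prop:sub} applies.

In the full model, the first equation in \eqref{eq:normal} reads
\[
\textstyle\sum_l\kappa_ls_l=4\hat\nu+i\hat\omega\sum_lp_l .
\]
The left side has derivative $-i\kappa_js_j$ with respect to $\delta_{o_j}$. If $s_j\ne0$, the derivative of $\hat{\bm\xi}$ therefore cannot vanish.
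\end{proof}

\subsection{Choice of Frames}

\begin{proof}[Proof of (b)]
Let $S\in SE(3)$ be a rotation about gravity followed by a translation. Replace $T(t)$ by $ST(t)$ and ${}^G\mathbf p_f$ by $S\,{}^G\mathbf p_f$. Since $S$ preserves gravity, the new trajectory has the same body angular rate and specific force, so it fits the same IMU readings. The factor $S$ cancels in the feature coordinates and in \eqref{eq:h}. Proposition~\ref{prop:sub} gives four directions, which are already independent in the initial IMU pose.
\end{proof}

\begin{proof}[Proof of (c)]
Let $S\in SE(2)$ be the map $z\mapsto az+b$, with $|a|=1$. Multiplying \eqref{eq:roll} by $a$ gives
\begin{equation}
(a\kappa_j)s_j=(a\nu-i\omega b)+i\omega(ap_j+b).
\end{equation}
So the intrinsics $(a\kappa_j,Sp_j)$ recover the twist $(a\nu-i\omega b,\omega)$. This is the true twist in the coordinates $Sz$, and it integrates to $Sg_kS^{-1}$. Replacing $X$ by $XS^{-1}$ turns $h_k=g_k$ into the same pose, so the residuals stay zero. The three tangents are independent in $X$ and leave the IMU pose fixed. Hence they are also independent of those in (b).
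\end{proof}

Exactly one $S$ takes $p_1$ and $\delta_{o_1}$ to prescribed values. Fixing these three real numbers, as in~\cite{Caran}, therefore removes this freedom and leaves thirteen intrinsics to estimate.

\subsection{Degenerate Motions}

\begin{proof}[Proof of (d)]
If $\omega\equiv0$, then $p_j$ drops out of \eqref{eq:roll}. If $s_j\equiv0$, then $\kappa_j$ drops out. By Proposition~\ref{prop:sub}, this proves the first two rows.

Next suppose that the ICR is a fixed point $c$, meaning that $\nu=-i\omega c$ throughout. Then \eqref{eq:roll} reads
\begin{equation}
\kappa_js_j=i\omega(p_j-c).
\end{equation}
For each wheel separately, we may multiply $\kappa_j$ and $p_j-c$ by the same nonzero complex number. This gives two real directions per wheel.

The third row follows once we check that constant steering fixes the ICR. Choose a sample with $\omega\neq0$, and let $c$ be its ICR. The lateral constraints are linear in the twist and do not change with time. From any recorded twist $(\nu,\omega)$ we may thus subtract a multiple of the chosen one, and find that the pure translation $u=\nu+i\omega c$ satisfies them. If $u\ne0$, every wheel is parallel to $u$. But each wheel is also perpendicular to $p_j-c$, so all $p_j$ lie on the line $c+i\mathbb Ru$. This is excluded, so $u=0$.

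The remaining rows, which go back to~\cite{Lee}, are read from \eqref{eq:h}. Replace $X$ by $DX$, where $D$ is translation by a vector $\mathbf d$. This preserves $h_k$ if $D$ commutes with the relative IMU poses, that is, if their rotations fix $\mathbf d$. Any $\mathbf d$ will do under pure translation, and any $\mathbf d$ along the axis will do under rotation about one axis. With constant body velocities, $T(t)^{-1}T(t')$ depends only on $t'-t$, so $\tau$ cancels. Without motion, $g_k$ and $h_k$ are the identity for every calibration.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The non-collinearity condition is implicit in~\cite{Caran}, where constant steering is asserted to fix the ICR. Remark~\ref{rem:collinear} shows that it cannot be dropped.

\section{RANK OF THE INTRINSIC BLOCK}
\label{sec:rank}

Theorem~\ref{thm:main}(a) shows that each offset affects the twist. It does not show that these effects can be told apart. We now determine how many can. Nothing in this section is needed for Theorem~\ref{thm:main}.

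Let $\M_{WI}$ consist of the sixteen intrinsic columns of $\M$. It describes calibration when all other states are known. Call a camera interval of length $\Delta>0$ \emph{steady} if the true twist is constant on it and $|\omega|\Delta<2\pi$.

\begin{theorem}
\label{thm:rank}
For the full model, under the assumptions of Section~\ref{sec:model}:
\begin{enumerate}
\item[(a)] There is a nine-dimensional space $\mathcal K$ of intrinsic perturbations that is unobservable under every motion. Thus $\operatorname{rank}\M_{WI}\le7$, and $\dim\ker\M\ge16$ for planar motion.
\item[(b)] If there are three steady intervals with linearly independent twists, then $\ker\M_{WI}=\mathcal K$.
\item[(c)] Suppose that the residuals $\varepsilon_j$ at the recovered twist are added as measurements with value zero. If there are two steady intervals whose twists satisfy $\nu\omega'\ne\nu'\omega$, then the sixteen intrinsic columns are independent. If no two samples satisfy this inequality, their rank is at most eight.
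\end{enumerate}
\end{theorem}

\begin{proof}
Write first-order perturbations with a tilde, and use the coordinates
\[
\gamma_j=\frac{\tilde\kappa_j}{\kappa_j}=\frac{\tilde r_j}{r_j}-i\tilde\delta_{o_j},\qquad
\eta_j=\gamma_jp_j-\tilde p_j .
\]
By \eqref{eq:roll}, we have $\tilde\varepsilon_j=w_j-\tilde\nu-i\tilde\omega p_j$, where
\begin{equation}
w_j=\tilde\kappa_js_j-i\omega\tilde p_j=\gamma_j\nu+i\omega\eta_j .
\label{eq:w}
\end{equation}
Since $\varepsilon_j=0$ at the true state, the $\tilde\varepsilon_j$ also satisfy \eqref{eq:normal}. So the perturbation $\tilde{\bm\xi}=(\tilde\nu,\tilde\omega)$ of the recovered twist is the least-squares fit to the $w_j$. It vanishes exactly when
\begin{equation}
\textstyle\sum_jw_j=0,\qquad \im\sum_j\bar p_jw_j=0 .
\label{eq:balance}
\end{equation}

(a) By \eqref{eq:w}, equations \eqref{eq:balance} hold for all twists if and only if
\begin{equation}
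\begin{aligned}
\textstyle\sum_j\gamma_j&=0, & \textstyle\sum_j\bar p_j\gamma_j&=0,\\
\textstyle\sum_j\eta_j&=0, & \textstyle\re\sum_j\bar p_j\eta_j&=0 .
\end{aligned}
\label{eq:K}
\end{equation}
These seven real conditions are independent because the $p_j$ do not all coincide. Their solution space $\mathcal K$ has dimension nine. On $\mathcal K$ we have $\tilde{\bm\xi}\equiv0$, and hence $\tilde g_k=0$. Its elements move neither the IMU pose nor $X$, so $\mathcal K$ meets the span of the seven directions of Theorem~\ref{thm:main} only in zero.

(b) On a steady interval the $s_j$ are constant by \eqref{eq:roll}. The recovered twist is then constant for any trial intrinsics, and $g_k$ is its image under
\[
(\nu,\omega)\mapsto\Big(\nu\int_0^\Delta e^{i\omega t}\,dt,\ \omega\Delta\Big).
\]
The integral is nonzero for $|\omega|\Delta<2\pi$, so this map has an invertible differential. Thus $\tilde g_k=0$ implies $\tilde{\bm\xi}=0$. Equations \eqref{eq:balance} are real-linear in the twist. If they hold for three independent twists, they hold for all, which gives \eqref{eq:K}.

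(c) On a steady interval, $\tilde g_k=0$ and $\tilde\varepsilon_j=0$ together force $w_j=0$. For two such intervals, \eqref{eq:w} gives a $2\times2$ complex system for $(\gamma_j,\eta_j)$ with determinant $i(\nu\omega'-\nu'\omega)$. If this is nonzero, then $\gamma_j=\eta_j=0$. If it is zero for all pairs of samples, the equations $w_j=0$ have a common nonzero solution for each wheel. Its complex multiples leave $\hat{\bm\xi}$ and all $\varepsilon_l$ unchanged to first order, which gives eight real null directions in total.
\end{proof}

In particular, at least six unobservable directions remain among the thirteen intrinsics estimated in~\cite{Caran}, even if the extrinsics are known. The missing information is in the least-squares residual, which~\cite{Caran} proposes to use only for rejecting samples.

\begin{remark}[An exact ambiguity]
Let the wheels be the corners of a rectangle in cyclic order, and let $\sigma=(1,-1,1,-1)$. Then
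\[
\textstyle\sum_j\sigma_j=\sum_j\sigma_jp_j=\sum_j\sigma_j|p_j|^2=0 .
\]
Replace $\kappa_j$ by $(1+\sigma_jz)\kappa_j$, with $|z|<1$. At the true twist, $\varepsilon_j=\sigma_jz(\nu+i\omega p_j)$, and this satisfies \eqref{eq:normal}. So the recovered twist is exactly unchanged under every slip-free motion. For example, radius errors of $+5\%,-5\%,+5\%,-5\%$ are invisible, and they preserve the fixed quantities $p_1$ and $\delta_{o_1}$.
\end{remark}

\begin{remark}[The offsets]
Any four points of the plane admit a real $\sigma\neq0$ with $\sum_j\sigma_j=\sum_j\sigma_jp_j=0$. The pure offset perturbation $\tilde\delta_{o_j}=\sigma_j$ has $\gamma_j=-i\sigma_j$ and $\eta_j=-i\sigma_jp_j$, and so satisfies \eqref{eq:K}. The four offset columns are therefore dependent for every layout and motion. A change of frame shifts all offsets equally and cannot remove this direction.
\end{remark}

\begin{remark}[Collinear wheels]
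\label{rem:collinear}
If all four axles lie on one line, the ICR can move along that line while the steering stays constant. Take two steady intervals with different ICRs on it. For an unobservable perturbation of wheel $j$ alone, \eqref{eq:balance} gives $w_j=0$ on both, so the perturbation is zero. The constant steering row of Table~\ref{tab:deg} thus fails for this layout.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}

With radius and offset combined into a complex gain, the unobservable directions found in~\cite{Caran} are tangents to explicit families of indistinguishable states. Linearizing the same rolling equation shows that the unweighted least-squares twist carries at most seven combinations of the wheel intrinsics. When the other states are known, its residual and two steady motions with $\nu\omega'\neq\nu'\omega$ make all sixteen observable.

These results concern slip-free data and linearization at the true state. We have not repeated the experiments of~\cite{Caran}. A natural next step is to add the residual to the filter update and to test the resulting calibration under noise and slip.

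\end{document}
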